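# A short complexity proof for log-barrier decomposition in stochastic quadratically constrained convex quadratic programming in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the complexity bounds of Oulha and Alzalg for two-stage stochastic quadratically constrained convex quadratic programming in a Hilbert space. As in their work, there are finitely many scenarios, the second-stage barrier problems are solved exactly, the Hessians used by the algorithm are invertible, and the starting point is near the central path. With $m$ constraints in total, the short- and long-step algorithms take $O(\sqrt m\ln(\mu^0/\epsilon))$ and $O(m\ln(\mu^0/\epsilon))$ first-stage Newton steps, respectively. The proof rests on one inequality between function values and uses no self-concordance theory. We also prove, separately, their theorem on the self-concordant family, with the same parameters in the normalization of Nesterov and Nemirovskii.

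**Keywords:** Interior-point methods, Quadratic programming, Stochastic programming, Programming in abstract spaces

**AMS Subject classification:** 90C15, 90C20, 90C48, 90C51

## 1. Introduction

This paper gives a short, self-contained proof of the polynomial complexity of the decomposition algorithm of Oulha and Alzalg [10, Theorems 3 and 4]. We work under the solvability and invertibility conditions that make the algorithm well defined (Section 3).

For deterministic problems, Nesterov and Nemirovskii [9] founded the analysis of barrier methods on self-concordance. Renegar [11] and Faybusovich and Moore [6] carried it to infinite dimensions. For stochastic problems, Zhao [13] showed that the barrier recourse functions of a linear program form a self-concordant family. His scheme was extended to quadratic objectives in [5, 7], to convex problems with self-concordant barriers by Chen and Mehrotra [4], and to Hilbert spaces in [1, 10].

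These analyses estimate the third derivative of the recourse function and its mixed derivatives in the barrier parameter, and then invoke the general theory of [9]. The shortest alternative known to us starts from the theorem that partial minimization preserves self-concordance [8, Section 5.1]. It still needs the theory of Newton's method for self-concordant functions and an estimate for the parameter update.

Our proof needs none of these results. It has three steps.

(i) The first-stage Newton direction is a component of a Newton direction for the barrier function in all the variables.

(ii) That direction gives an explicit lower bound on the objective at every strictly feasible point, inequality (9). This one bound controls both the parameter update and the full Newton step.

(iii) Progress is measured by the gap in barrier value, which re-solving the second stage can only reduce. Hence we never estimate how the second-stage solutions move.

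The ingredients have precedents. Step (i) is the usual Schur complement calculation. Obtaining a dual bound from the Newton step is the idea of Roos and Vial [12] for linear programming. Counting long steps by the barrier gap is classical; see [2] for quadratic programming. The factorization of a quadratic slack along a line is used in [6, 10], and inequality (7) is a degree-two case of the sharpened Cauchy–Schwarz inequality of Bauschke, Güler, Lewis and Sendov [3]. Our contribution is to combine these so that the recourse function needs no analysis beyond its Newton direction. Every fact of this list that we use is proved below.

Sections 2 and 3 fix the notation and the problem. Section 4 identifies the Newton direction, and Section 5 proves the estimates. Section 6 states the algorithm, and Section 7 bounds its complexity. Section 8 and Appendix A, on which the complexity proof does not depend, prove the self-concordance theorem [10, Theorem 2]. Section 9 concludes.

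## 2. Notations

Let $\mathbf G$ be a closed subspace of a real Hilbert space $\mathbf H$, and let $\mathcal D$ denote the Fréchet derivative. A *convex quadratic function* is a function $u\mapsto\frac12\langle \mathscr Pu,u\rangle+\langle a,u\rangle+b$, where $\mathscr P$ is bounded, self-adjoint and nonnegative definite.

For $t<1$, put
$$\psi(t)\triangleq-t-\ln(1-t)=t^2\int_0^1\frac{\tau\,d\tau}{1-\tau t}.$$
We use two scalar inequalities:
$$0\le\psi(t)\le\frac{t^2}{2(1-\kappa)}\qquad(t\le\kappa,\ \ 0\le\kappa<1),\tag{1}$$
$$(1+t)r+\ln(1-r)\le\psi(-t)\qquad(t>-1,\ \ r<1).\tag{2}$$
The first follows from the integral. The second is $\ln z\le z-1$ with $z=(1+t)(1-r)$. We also write $\chi(t)\triangleq t^2/(2(1+t))$, which is strictly increasing for $t\ge0$.

## 3. Problem formulation and assumptions

With $K$ scenarios, whose probabilities are absorbed into the objectives, the problem is
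$$\min\Big\{p_0(x)+\sum_{k=1}^K\rho^{(k)}(x):\ p_i(x)\le0,\ 1\le i\le m_1,\ x\in\mathbf G\Big\},$$
where
$$\rho^{(k)}(x)\triangleq\inf\big\{q_0^{(k)}(y):\ q_j^{(k)}(x,y)\le0,\ 1\le j\le m_2,\ y\in\mathbf G\big\}.$$
The functions $p_0,\dots,p_{m_1}$ and $q_0^{(k)}$ are convex quadratic, and $m_2\ge1$. For $j\ge1$, the function $q_j^{(k)}$ is a convex quadratic function of $y$ plus a continuous linear function of $x$.

Collect the variables as $w=(x,y)\in\mathbf W\triangleq\mathbf G\times\mathbf G^K$, where now $y=(y^{(1)},\dots,y^{(K)})$. Put
$$\mathbf Y\triangleq\{0\}\times\mathbf G^K,\qquad f(w)\triangleq p_0(x)+\sum_kq_0^{(k)}(y^{(k)}),\qquad m\triangleq m_1+Km_2.$$
List all the constraints as $g_i(w)\le0$, $1\le i\le m$, with slacks $s_i\triangleq-g_i$. On the open convex set $\mathcal F\triangleq\{w: s_i(w)>0\text{ for all }i\}$, define
$$B\triangleq-\sum_{i=1}^m\ln s_i,\qquad F_\mu\triangleq f/\mu+B\qquad(\mu>0).$$
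Let $\mathcal F_0$ be the projection of $\mathcal F$ on the $x$-variable. It is open and convex in $\mathbf G$. The barrier recourse function of [10] is
$$\eta(x,\mu)\triangleq\mu\inf_yF_\mu(x,y),\qquad x\in\mathcal F_0.$$
This minimization splits into the $K$ second-stage barrier problems.

**Assumption 1.** *The set $\mathcal F_0$ is nonempty, and the infimum is attained for all $x\in\mathcal F_0$ and $\mu>0$.*

**Assumption 2.** *At these minimizers, the Hessian $\mathcal D^2_{yy}F_\mu$ is invertible on $\mathbf G^K$. The Hessian $\mathcal D^2_{xx}\eta$ is invertible on $\mathbf G$.*

By convexity and the implicit function theorem, the first half of Assumption 2 makes the minimizer $w(x,\mu)=(x,y(x,\mu))$ unique and smooth in $(x,\mu)$. In particular, $\eta$ is smooth.

**Remark 1.** In [10], these properties are inferred from strict feasibility and linear independence, and formulas (17) and (32) there rely on them. We assume them directly, because linear independence does not give invertibility in infinite dimensions: a linear second stage has a Hessian of finite rank.

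## 4. Derivatives of the recourse function

The Newton direction $\triangle x\in\mathbf G$ and the proximity measure $\delta$ are defined by
$$\mathcal D^2_{xx}\eta(\triangle x,\xi)=-\mathcal D_x\eta(\xi)\quad(\xi\in\mathbf G),\qquad\delta(x,\mu)\triangleq\sqrt{\mu^{-1}\mathcal D^2_{xx}\eta(\triangle x,\triangle x)}.$$
For fixed $\mu$, we write $\langle h,h'\rangle_w\triangleq\mathcal D^2F_\mu(w)(h,h')$ and $\|h\|_w^2\triangleq\langle h,h\rangle_w$.

**Lemma 1.** *Let $w=w(x,\mu)$, and put $h_\xi\triangleq\mathcal D_xw(x,\mu)\xi\in(\xi,0)+\mathbf Y$ for $\xi\in\mathbf G$. Then $\langle h_\xi,u\rangle_w=0$ for all $u\in\mathbf Y$, and*
$$\mathcal D_x\eta(\xi)=\mu\,\mathcal DF_\mu(w)h_\xi,\qquad\mathcal D^2_{xx}\eta(\xi,\xi')=\mu\langle h_\xi,h_{\xi'}\rangle_w.\tag{3}$$
*Moreover, $d\triangleq h_{\triangle x}$ satisfies*
$$\|d\|_w=\delta(x,\mu),\qquad\mathcal DF_\mu(w)h=-\langle d,h\rangle_w\quad\text{for all }h\in\mathbf W.\tag{4}$$

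**Proof.** The derivative $\mathcal DF_\mu(w(x,\mu))$ vanishes on $\mathbf Y$. Differentiating this relation in $x$ gives the orthogonality. The chain rule gives $\mathcal D_x\eta(\xi)=\mu\mathcal DF_\mu(w)h_\xi=\mu\mathcal DF_\mu(w)(\xi,0)$. Differentiating again gives $\mathcal D^2_{xx}\eta(\xi,\xi')=\mu\langle(\xi,0),h_{\xi'}\rangle_w=\mu\langle h_\xi,h_{\xi'}\rangle_w$.

In particular, $\|d\|_w=\delta$. The second equation in (4) holds for $h=h_\xi$ by (3), and for $h\in\mathbf Y$ because both sides vanish. These vectors span $\mathbf W$. □

## 5. Estimates for the recourse function

### 5.1. The barrier along a line

Fix $w\in\mathcal F$ and $\mu>0$. For $h\in\mathbf W$, let
$$a_i(h)\triangleq\frac{\mathcal Dg_i(w)h}{s_i(w)},\qquad b_i(h)\triangleq\frac{\mathcal D^2g_i(h,h)}{s_i(w)}\ge0,\qquad c(h)\triangleq\frac{\mathcal D^2f(h,h)}{\mu}\ge0.$$
For $1\le i\le m$, define
$$r_i(h)\triangleq\tfrac12\Big(a_i+\sqrt{a_i^2+2b_i}\Big)\ge0,\qquad r_{m+i}(h)\triangleq\tfrac12\Big(a_i-\sqrt{a_i^2+2b_i}\Big)\le0.$$
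In this section, sums over $j$ run from $1$ to $2m$ unless restricted.

**Lemma 2.** *We have $w+h\in\mathcal F$ if and only if $r_j(h)<1$ for all $j$. In that case,*
$$F_\mu(w+h)=F_\mu(w)+\mathcal DF_\mu(w)h+\tfrac12c(h)+\sum_j\psi(r_j(h)).\tag{5}$$
*For all $h,h'\in\mathbf W$,*
$$\|h\|_w^2=c(h)+\sum_jr_j(h)^2,\tag{6}$$
$$\langle h,h'\rangle_w\le\tfrac12c(h)+\tfrac12c(h')+\sum_jr_j(h)r_j(h').\tag{7}$$

**Proof.** Since $g_i$ is quadratic,
$$s_i(w+h)/s_i(w)=1-a_i-\tfrac12b_i=(1-r_i)(1-r_{m+i}).$$
The last factor is at least $1$, which proves the first claim. Taking logarithms and using $\mathcal DB(w)h=\sum_ia_i=\sum_jr_j$ gives (5). The $i$th constraint contributes $a_i^2+b_i=r_i^2+r_{m+i}^2$ to $\|h\|_w^2$, which gives (6).

For (7), let primes refer to $h'$. The form $[h,h']_i\triangleq a_ia_i'+2\mathcal D^2g_i(h,h')/s_i$ is nonnegative definite, and $[h,h]_i=(r_i-r_{m+i})^2$. By Cauchy–Schwarz, the contribution of the $i$th constraint to $\langle h,h'\rangle_w$ is
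$$\tfrac12a_ia_i'+\tfrac12[h,h']_i\le\tfrac12(r_i+r_{m+i})(r_i'+r_{m+i}')+\tfrac12(r_i-r_{m+i})(r_i'-r_{m+i}')=r_ir_i'+r_{m+i}r_{m+i}'.$$
The objective contributes $\mathcal D^2f(h,h')/\mu\le\frac12c(h)+\frac12c(h')$. □

### 5.2. The barrier gap

Define $\Gamma(x,\mu)\triangleq\mu^{-1}\big(\eta(x,\mu)-\inf\eta(\cdot,\mu)\big)\in[0,\infty]$. By the definition of $\eta$,
$$\Gamma(x,\mu)\le F_\mu(x,y)-\inf F_\mu\qquad\text{for every }(x,y)\in\mathcal F,\tag{8}$$
with equality at $y=y(x,\mu)$.

**Lemma 3.** *Let $x\in\mathcal F_0$, $\mu>0$ and $\delta=\delta(x,\mu)$.*

*(i) For $\theta=1/(1+\delta)$, we have $x+\theta\triangle x\in\mathcal F_0$ and $\Gamma(x+\theta\triangle x,\mu)\le\Gamma(x,\mu)-\chi(\delta)$. In particular, $\chi(\delta)\le\Gamma(x,\mu)$.*

*(ii) If $\delta<1$ and $0<\gamma\le1$, then*
$$\Gamma(x,\gamma\mu)\le\frac{\big(\delta+(1-\gamma)\sqrt m\big)^2}{2\gamma^2(1-\delta)}.$$

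*(iii) If $\delta<1$, then $x+\triangle x\in\mathcal F_0$ and*
$$\Gamma(x+\triangle x,\mu)\le\frac{\delta^4}{2(1-\delta^2)}.$$

**Proof.** Take $w$ and $d$ from Lemma 1, and write $c=c(d)$ and $r_j=r_j(d)$. Then $c+\sum_jr_j^2=\delta^2$ and $\mathcal DF_\mu(w)d=-\delta^2$.

(i) Since $r_j(\theta d)=\theta r_j\le\theta\delta=1-\theta$, we have $w+\theta d\in\mathcal F$. By (5) and (1),
$$F_\mu(w+\theta d)-F_\mu(w)\le-\theta\delta^2+\frac{\theta^2\delta^2}{2\theta}=-\chi(\delta).$$
Now apply (8).

(ii) Let $w+h$ be any point of $\mathcal F$, and write $r_j'=r_j(h)<1$. By (4), $\mathcal Df(w)h/\mu=-\langle d,h\rangle_w-\sum_jr_j'$. Since $f$ is quadratic, (7) gives
$$\frac{f(w)-f(w+h)}\mu=\langle d,h\rangle_w+\sum_jr_j'-\frac{c(h)}2\le\frac c2+\sum_j(1+r_j)\,r_j'.\tag{9}$$
Put $t_j=(r_j+1-\gamma)/\gamma$ for $j\le m$, and $t_j=r_j$ for $j>m$. Then $t_j\ge-\delta$ and $(1+r_j)r_j'/\gamma\le(1+t_j)r_j'$. The latter is an equality for $j\le m$, and it holds for $j>m$ because $(1+r_j)r_j'\le0$.

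Divide (9) by $\gamma$, add $B(w)-B(w+h)=\sum_j\ln(1-r_j')$, and apply (2). The resulting bound does not depend on $h$, so
$$F_{\gamma\mu}(w)-\inf F_{\gamma\mu}\le\frac c{2\gamma}+\sum_j\psi(-t_j).\tag{10}$$
By (1), the right-hand side is at most
$$\frac{c+\sum_{j\le m}(r_j+1-\gamma)^2+\sum_{j>m}r_j^2}{2\gamma^2(1-\delta)}.$$
By the triangle inequality in $\mathbb R^{2m+1}$, the numerator is at most $(\delta+(1-\gamma)\sqrt m)^2$. Now apply (8) with parameter $\gamma\mu$.

(iii) Since $r_j\le\delta<1$, we have $w+d\in\mathcal F$. Add (5) with $h=d$ to (10) with $\gamma=1$, and use (1):
$$F_\mu(w+d)-\inf F_\mu\le\sum_j\big(\psi(r_j)+\psi(-r_j)-r_j^2\big)=\sum_j\psi(r_j^2)\le\frac{\delta^4}{2(1-\delta^2)}.$$
Now apply (8). □

## 6. The algorithm

The following is Algorithm 1 of [10]. Each evaluation of $\triangle x$ and $\delta$ involves solving the $K$ second-stage barrier problems.

> **Algorithm 1**
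>
> **input** $\mu^0\ge\epsilon>0$, $\ \beta>0$, $\ \gamma\in(0,1)$, $\ x^0\in\mathcal F_0$
> set $x=x^0$ and $\mu=\mu^0$
> **while** $\mu\ge\epsilon$ **do**
> &emsp;&emsp;**while** $\delta(x,\mu)>\beta$ **do** set $x=x+\theta\triangle x$
> &emsp;&emsp;set $\mu=\gamma\mu$

The *short-step* version uses $\beta=(2-\sqrt3)/2$, $\theta=1$ and $\gamma=1-\sigma/\sqrt m$, where $0<\sigma\le0.1$. The *long-step* version uses $\beta=1/6$, $\theta=1/(1+\delta)$ and any fixed $\gamma\in(0,1)$.

**Remark 2.** We have corrected two signs in [10]: the one under the root in its formula (33), and the one in the step size of its Lemma 4. We read the bound of its Theorem 4 as $O((m_1+Km_2)\ln(\mu^0/\epsilon))$, in agreement with the proof and Table 1 there.

## 7. Complexity analysis

Suppose that $\delta(x^0,\mu^0)\le\beta$. Then the first outer iteration takes no Newton step, and at most $\ln(\mu^0/\epsilon)/\ln(1/\gamma)$ outer iterations follow it. Each of these works with a parameter $\gamma\mu$ and starts from a point $x$ with $\delta(x,\mu)\le\beta$. It remains to count the steps in one such iteration.

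**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta(x^0,\mu^0)\le\beta$. The short-step algorithm stays in $\mathcal F_0$ and takes at most one Newton step per outer iteration. It terminates after at most*
$$\sigma^{-1}\sqrt{m_1+Km_2}\,\ln(\mu^0/\epsilon)$$
*Newton steps.*

**Proof.** Since $\beta<0.134$ and $\gamma\ge0.9$, Lemma 3(ii) gives
$$\Gamma(x,\gamma\mu)\le\frac{0.234^2}{2\cdot0.81\cdot0.866}<\frac1{24}=\chi(1/3).$$
Hence $\delta(x,\gamma\mu)<1/3$ by Lemma 3(i). By Lemma 3(iii), a full step leads to a point $x^+\in\mathcal F_0$ with $\Gamma(x^+,\gamma\mu)\le1/144=\chi(1/8)$. By Lemma 3(i) again, $\delta(x^+,\gamma\mu)\le1/8<\beta$. Finally, $\ln(1/\gamma)\ge\sigma/\sqrt m$. □

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\delta(x^0,\mu^0)\le\beta$. The long-step algorithm stays in $\mathcal F_0$ and terminates after at most*
$$\frac{84}{\gamma^2\ln(1/\gamma)}\,(m_1+Km_2)\ln(\mu^0/\epsilon)$$
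*Newton steps.*

**Proof.** By Lemma 3(ii), $\Gamma(x,\gamma\mu)\le\frac35\big(\frac16+\sqrt m\big)^2/\gamma^2\le m/\gamma^2$. By Lemma 3(i), each step stays in $\mathcal F_0$ and reduces $\Gamma(\cdot,\gamma\mu)$ by at least $\chi(1/6)=1/84$. Since $\Gamma\ge0$, the outer iteration takes at most $84m/\gamma^2$ steps. □

**Remark 3.** Inequality (9) also bounds the error of the output. For $\delta<1$, its right-hand side is at most $\frac c2+\sum_{j\le m}(1+r_j)\le m+\delta\sqrt m+\delta^2/2$. Every feasible point is a limit of points of $\mathcal F$. Hence, at the end of an inner loop, $f(w(x,\mu))$ is within $2m\mu$ of the optimal value. In the last loop, $\mu<\epsilon/\gamma$.

## 8. Self-concordance analysis

We now prove [10, Theorem 2]. In the terminology of [9, Definition 3.1.1], the next theorem says that $\{\eta(\cdot,\mu):\mu>0\}$ is a strongly self-concordant family with parameters
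$$\alpha_1=\mu,\qquad\alpha_2=\alpha_3=1,\qquad\alpha_4=\frac{\sqrt{m_1+Km_2}}\mu,\qquad\alpha_5=\frac{\sqrt{m_2}}{2\mu}.$$
In that definition the coefficient in (13) is $2\alpha_5$. Definition 2 of [10] omits the factor $2$ and the $\mu$-derivative, but (13) is the inequality of Lemma 3 there, with its sign corrected.

**Theorem 3.** *Under Assumptions 1 and 2, the function $\eta$ is smooth. For each $\mu>0$, it is convex in $x$ and tends to infinity along every sequence converging to a boundary point of $\mathcal F_0$. For all $x\in\mathcal F_0$ and $\xi\in\mathbf G$,*
$$|\mathcal D^3_{xxx}\eta(\xi,\xi,\xi)|\le2\mu^{-1/2}\big(\mathcal D^2_{xx}\eta(\xi,\xi)\big)^{3/2},\tag{11}$$
$$|\partial_\mu\mathcal D_x\eta(\xi)|\le\big(m\mu^{-1}\mathcal D^2_{xx}\eta(\xi,\xi)\big)^{1/2},\tag{12}$$
$$|\partial_\mu\mathcal D^2_{xx}\eta(\xi,\xi)|\le\sqrt{m_2}\,\mu^{-1}\mathcal D^2_{xx}\eta(\xi,\xi).\tag{13}$$

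**Proof.** Smoothness was noted in Section 3, and convexity follows from (3). Let $w=w(x,\mu)$ and $h=h_\xi$. By (3),
$$\mathcal D^2_{xx}\eta(\xi,\xi)=\mu\|h\|_w^2=\mathcal D^2(f+\mu B)(w)(h,h).$$
The derivatives of $h$ in $x$ and $\mu$ lie in $\mathbf Y$, so they are orthogonal to $h$. We may therefore hold $h$ fixed when differentiating this expression once.

Differentiating in $x$ and using (5) gives $\mathcal D^3_{xxx}\eta(\xi,\xi,\xi)=2\mu\sum_jr_j(h)^3$. With (6), this proves (11).

Differentiating in $\mu$ gives
$$\partial_\mu\mathcal D^2_{xx}\eta(\xi,\xi)=\mathcal D^2B(w)(h,h)+\mathcal D^3B(w)(h,h,v),\qquad v\triangleq\mu\,\partial_\mu w\in\mathbf Y.$$
A first-stage constraint contributes $a_i^2+b_i$ both to this expression and to $\|h\|_w^2$. By Lemma 4 in Appendix A, each scenario contributes, in absolute value, at most $\sqrt{m_2}$ times its contribution to $\|h\|_w^2$. This proves (13).

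Since $\mathcal DF_\mu(w)$ vanishes on $\mathbf Y$, we have $\partial_\mu\eta=B(w(x,\mu))$. Thus $|\partial_\mu\mathcal D_x\eta(\xi)|=|\sum_ia_i(h)|\le\sqrt m\,\|h\|_w$, which is (12).

Finally, suppose that $x_n\to\bar x$ with $x_n\in\mathcal F_0$ and $\eta(x_n,\mu)$ bounded above. Put $h_n=w(x_n,\mu)-w$. Then $\mathcal DF_\mu(w)h_n=\mathcal DF_\mu(w)(x_n-x,0)$ is bounded, so by (5) every $\psi(r_j(h_n))$ is bounded. Hence the factors $1-r_j(h_n)$, and with them the slacks at $w(x_n,\mu)$, are bounded away from zero. Each slack is a continuous function of $x$ plus a function of $y$. It follows that $(\bar x,y(x_n,\mu))\in\mathcal F$ for large $n$. So $\bar x$ lies in the open set $\mathcal F_0$ and is not a boundary point. □

## 9. Conclusion

Under Assumptions 1 and 2, both complexity bounds of [10] follow from inequality (9) and from the fact that solving the second stage cannot increase the barrier value. The constants are explicit and do not depend on the Hilbert space. The self-concordance theorem holds as well, but the complexity analysis does not need it.

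## Appendix A. A technical lemma for the self-concordance proof

This appendix is used only for (13). Keep $w,h,v$ from the proof of Theorem 3. By Lemma 1, and by differentiating $\mathcal D_y(f+\mu B)=0$ in $\mu$,
$$\langle h,u\rangle_w=0,\qquad\langle v,u\rangle_w=-\mathcal DB(w)u\qquad(u\in\mathbf Y).\tag{14}$$

Fix a scenario $k$, and number its constraints $j=1,\dots,m_2$. Define the nonnegative definite forms $M_j\triangleq\mathcal D^2q_j^{(k)}/s_j$ for $j\ge1$, and $M_0\triangleq\mathcal D^2q_0^{(k)}/\mu$. They involve only the $y^{(k)}$-components of their arguments. Put $a_j=a_j(h)$ and $\hat a_j=a_j(v)$, with $a_0=\hat a_0=0$, and let
$$b_j=M_j(h,h),\quad\hat b_j=M_j(v,v),\quad e_j=M_j(h,v),\quad N_j=a_j^2+b_j,\quad z_j=a_j\hat a_j+e_j.$$
Note that $e_j^2\le b_j\hat b_j$. The scenario contributes $\sum_{j\ge0}N_j$ to $\|h\|_w^2$. Its $j$th constraint contributes
$$T_j\triangleq N_j+\hat a_jb_j+2a_jz_j$$
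to $\mathcal D^2B(h,h)+\mathcal D^3B(h,h,v)$, because the derivatives of $a_j(h)$ and $b_j(h)$ along $v$, with $h$ fixed, are $z_j$ and $\hat a_jb_j$.

**Lemma 4.** *With $R\triangleq\sqrt{m_2}$, we have $\big|\sum_{j\ge1}T_j\big|\le R\sum_{j\ge0}N_j$.*

**Proof.** Put $\nu_j=1+2\hat a_j$ and $\omega_j=(\nu_j^2+4\hat b_j)^{1/2}$. Taking $u$ in (14) to be the $y^{(k)}$-component of $v$ gives
$$\sum_{j\ge0}z_j=0,\qquad4\hat b_0+\sum_{j\ge1}\omega_j^2=R^2.\tag{15}$$
We have $T_j-\frac12b_j=\nu_j(a_j^2+\frac12b_j)+2a_je_j$. By Cauchy–Schwarz, this is at most $\omega_j(N_j^2-\frac34b_j^2)^{1/2}$ in absolute value. A second application of Cauchy–Schwarz gives
$$-\omega_jN_j\le T_j\le\big(\omega_j^2+\tfrac13\big)^{1/2}N_j.\tag{16}$$
Since $\omega_j\le R$, only the upper bound of the lemma remains.

*Case $m_2=1$.* By (14), the vector $(1+\hat a_1)h-a_1v$ is in the kernel of $M_0+M_1$, and hence in the kernel of each summand. Pairing it with $h$ gives $a_1e_0=(1+\hat a_1)b_0$. Since $z_1=-e_0$,
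$$T_1=a_1^2+(1+\hat a_1)(b_1-2b_0).$$
By (15), $0\le1+\hat a_1\le1$, so $T_1\le N_1$.

*Case $m_2\ge2$.* By (16), we may assume after renumbering that $\omega_1^2>R^2-\frac13$. Then (15) gives $\hat b_0<\frac1{12}$ and $\omega_j^2<\frac13$ for $j\ge2$. Since $\hat a_1\le(R-1)/2$,
$$T_1-RN_1\le2a_1z_1-(R-1)a_1^2\le\frac{z_1^2}{R-1}.\tag{17}$$

Take $j\ge2$, drop the index, and put $X=\nu a+2e=2z+a$. Then $|X|\le\omega\sqrt N$, so $z^2\le\frac14(1+1/\sqrt3)^2N\le\frac58N$. Next, $\nu^2\le\frac7{12}$, $\ 4\hat b+\nu\le\frac13-\nu^2+\nu\le\frac7{12}$, and $4|\nu ae|\le\frac12\omega^2N\le\frac16N$. Therefore $X^2+\nu b\le\frac34N$, and
$$T+2z^2=\tfrac12(N+X^2+\nu b)\le\tfrac78N.$$
It follows that
$$RN_j-T_j\ge\big(R-\tfrac78\big)N_j+2z_j^2\ge\tfrac15(8R+3)z_j^2\qquad(j\ge2).$$
Also $RN_0\ge12Rz_0^2$, because $z_0^2\le b_0\hat b_0$. By (15) and Cauchy–Schwarz,
$$z_1^2=\Big(z_0+\sum_{j\ge2}z_j\Big)^2\le\Big(\frac1{12R}+\frac{5(R^2-1)}{8R+3}\Big)\Big(RN_0+\sum_{j\ge2}(RN_j-T_j)\Big).$$
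The first factor is at most $R-1$ exactly when $8+3/R\le12(R-1)(3R-2)$. This holds at $R=\sqrt2$, and hence for all $R\ge\sqrt2$ by monotonicity of the two sides. With (17), we obtain $T_1-RN_1\le RN_0+\sum_{j\ge2}(RN_j-T_j)$, which is the required upper bound. □
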